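# PROTO-DIFFERENTIABILITY OF SOLUTION MAPPINGS: A SHORT PROOF WITHOUT DUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar proved in 1989 that the solution multifunction of a variational inequality is proto-differentiable when the underlying convex set is polyhedral, the mapping is differentiable, and the parameters include an arbitrary additive perturbation. A short proof of this theorem and its derivative formula is given, starting from the definitions. The polyhedron is intersected with a cube, after which the attainment of a maximum does the work usually assigned to polyhedral duality. The companion theorem, on continuously differentiable constraint systems with closed convex sets and a constraint qualification, is also proved in full. All spaces are finite-dimensional.

**Keywords:** Proto-derivatives, variational inequalities, critical cones, reduction lemma, constraint systems, semi-differentiability.

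## 1. Introduction

The solutions to a system of constraints or optimality conditions need not be unique, and they may disappear when a parameter is changed. Their rates of change must therefore be described through the graph of a multifunction. In [1], Rockafellar called a multifunction *proto-differentiable* at a point of its graph if the magnifications of the graph about that point converge.

The principal result of that paper, [1, Theorem 5.6], establishes this property for the solutions $x$ of
$$z-F(u,x)\in N_D(x)$$
in their dependence on $(u,z)$. Here $F$ is differentiable and $N_D$ is the normal cone multifunction of a polyhedral convex set $D$. No monotonicity, uniqueness or nondegeneracy is assumed. The derivative is found by solving a linearized variational inequality over the critical cone. A companion result, [1, Theorem 5.4], treats smooth constraint systems under a constraint qualification.

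Our aim is a simpler proof of the first theorem. We prove the second as well, so that both applications in [1] are covered. No result from [1], or from the other works cited, is used in the proofs.

The original argument lifts the problem to a larger space and applies rules for sums and inverses of multifunctions. It then invokes a theorem of Robinson on the piecewise polyhedral structure of the graph of $N_D$, and computes tangent cones by polarity. The standard shorter route today passes through the *reduction lemma*, which identifies that graph locally with the graph of the normal cone multifunction of the critical cone. Robinson obtained this lemma [3, Proposition 4.4] from his sticky face lemma [2, Lemma 3.5], to which he returned in [4]. Simpler or more direct proofs of the reduction lemma are due to Dontchev and Rockafellar [5, Lemma 2E.4] and to Hang, Jung and Sarabi [6, Theorem 3.1].

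The reduction lemma contains essentially all the difficulty, so it is the lemma whose proof has to be shortened. The proofs in [5] and [6] have two ingredients. One is the observation that a polyhedron has only finitely many normal cones, each of them closed. The other is polyhedral duality: normals are represented by multipliers, normal cones are themselves polyhedral, and their tangent cones are computed by polarity. We show that the second ingredient can be dropped. Once the polyhedron has been intersected with a cube, the first observation gives both inclusions of the lemma at once.

The idea that perturbed solutions stay in a distinguished subset is not new. Besides [2], it appears in the work of Mangasarian and Meyer [7] on linear programs. Closest in spirit is the work of Drusvyatskiy and Lewis [8, Example 4.3 and Proposition 6.12], who deduce a local equality of normal cone graphs from such an identification property, for much more general sets, by projections and a limiting argument.

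For constraint systems our claim is more modest. The required distance estimate goes back to Robinson [9], and we obtain it by a finite-dimensional form of Ioffe's variational argument [10], with a slack variable that makes subdifferential calculus unnecessary.

Definitions are recalled in §2. The proof of the principal theorem consists of Proposition 3.1 and the short deduction in Theorem 4.1. The companion theorem is handled independently in Proposition 3.2 and Theorem 4.2.

## 2. Proto-differentiability and Convex Sets.

We write $B$ for the closed Euclidean unit ball and take the distance to the empty set to be $\infty$. For sets $S_t$, $t>0$, the set $\limsup_{t\downarrow0}S_t$ consists of the limits of sequences $s^\nu\in S_{t^\nu}$ with $t^\nu\downarrow0$. The set $\liminf_{t\downarrow0}S_t$ consists of the points $s$ with $\operatorname{dist}(s,S_t)\to0$. The sets $S_t$ converge to $S$ when
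$$\limsup_{t\downarrow0}S_t\subset S\subset\liminf_{t\downarrow0}S_t .$$
Limits with respect to several variables are understood in the same way.

**Definition 2.1** (as in [1]). Let $G:\mathbb R^d\rightrightarrows\mathbb R^n$ and $x\in G(u)$, and put
$$G_t(\omega)=[G(u+t\omega)-x]/t .$$
Then $G$ is *proto-differentiable* at $u$ relative to $x$ if $\operatorname{gph}G_t$ converges as $t\downarrow0$. The limit is the graph of the *proto-derivative* $G'_{u,x}$. It is *semi-differentiable* there if, for every $\omega$, the sets $G_t(\omega')$ converge as $t\downarrow0$ and $\omega'\to\omega$. It is *pseudo-Lipschitzian* there if its graph is closed and, for some $\varepsilon,\mu>0$,
$$G(u')\cap(x+\varepsilon B)\subset G(u'')+\mu|u'-u''|B\quad\text{for all }u',u''\text{ near }u .$$

For a mapping $F$ that is differentiable at $(u,x)$, we use the notation
$$\Delta_t(\omega,\xi)=\frac{F(u+t\omega,x+t\xi)-F(u,x)}{t},\qquad L(\omega,\xi)=\nabla_uF(u,x)\omega+\nabla_xF(u,x)\xi .$$
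Differentiability says that
$$\Delta_t\to L\quad\text{uniformly on bounded sets as }t\downarrow0. \tag{2.1}$$

Let $S$ be closed and convex, and let $\operatorname{argmax}_S q$ be the set of points of $S$ at which $s\mapsto q\cdot s$ attains its maximum over $S$. The normal cone is defined by
$$q\in N_S(s)\iff s\in\operatorname{argmax}_S q. \tag{2.2}$$
In particular $N_S(s)=\emptyset$ when $s\notin S$. The graph of $N_S$ is closed, and it is invariant under positive scaling when $S$ is a cone. Moreover $N_S(s)$ depends only on the part of $S$ near $s$, because a local maximum of a linear function on a convex set is global.

For $s\in S$, the sets $(S-s)/t$ increase as $t\downarrow0$, and the tangent cone $T_S(s)$ is the closure of their union. Hence
$$\operatorname{dist}(s+t\xi,S)=o(t)\quad\text{for every }\xi\in T_S(s), \tag{2.3}$$
and $N_S(s)$ consists of the vectors $q$ with $q\cdot\xi\le0$ for all $\xi\in T_S(s)$.

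Finally, $S$ is *polyhedral* if it is defined by finitely many inequalities $a_i\cdot s\le b_i$. The inequalities that are strict at $s$ remain strict nearby. Thus $S-s$ agrees near $0$ with the cone
$$\{\xi\mid a_i\cdot\xi\le0\text{ for all }i\text{ active at }s\},$$
which is therefore $T_S(s)$. It follows that $N_S(s)$ is determined by the set of active indices, so that $S$ has only finitely many different normal cones. Nothing else about polyhedra will be needed.

## 3. Polyhedral Reduction and Distance Bounds.

We begin with the reduction lemma.

**Proposition 3.1.** *Let $D\subset\mathbb R^n$ be a polyhedral convex set, let $p\in N_D(x)$, and let*
$$K=\{\xi\in T_D(x)\mid p\cdot\xi=0\}.$$
*Then for all $(\xi,\pi)$ in some neighborhood of $(0,0)$,*
$$p+\pi\in N_D(x+\xi)\iff\pi\in N_K(\xi). \tag{3.1}$$

**Proof.** Take a cube $Q=[-r,r]^n$ with $r>0$ so small that
$$P:=(D-x)\cap Q=T_D(x)\cap Q .$$
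Then $P$ is a compact polyhedron containing $0$, on which $p\cdot\xi\le0$. Hence $\operatorname{argmax}_P p=K\cap Q$.

The normal cones of $P$ are closed and finite in number, so those which do not contain $p$ all miss some ball $p+\delta B$, $\delta>0$. Let $|\pi|\le\delta$. Then $p+\pi\in N_P(\xi)$ implies $p\in N_P(\xi)$. By (2.2), every maximizer of $p+\pi$ over $P$ therefore lies in $K\cap Q$. Such a maximizer exists because $P$ is compact, so the maxima over $P$ and over $K\cap Q$ are equal. Since $p$ is orthogonal to $K$, we obtain
$$\operatorname{argmax}_P(p+\pi)=\operatorname{argmax}_{K\cap Q}(p+\pi)=\operatorname{argmax}_{K\cap Q}\pi. \tag{3.2}$$

At a point $\xi\in\operatorname{int}Q$, intersection with $Q$ has no effect on normal cones. Membership of $\xi$ in the first set of (3.2) thus means $p+\pi\in N_D(x+\xi)$, and membership in the last means $\pi\in N_K(\xi)$. □

The next estimate is needed only for constraint systems.

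**Proposition 3.2.** *Let*
$$G(u)=\{x\in D\mid F(u,x)\in C\}, \tag{3.3}$$
*where $F:\mathbb R^d\times\mathbb R^n\to\mathbb R^m$ is continuously differentiable and $C\subset\mathbb R^m$, $D\subset\mathbb R^n$ are closed and convex. Fix $u$ and $x\in G(u)$, put $c=F(u,x)$, and assume that*
$$y\in N_C(c)\ \text{ and }\ -\nabla_xF(u,x)^{\mathsf T}y\in N_D(x)\quad\Longrightarrow\quad y=0. \tag{3.4}$$
*Then there exists $\kappa>0$ such that*
$$\operatorname{dist}(x',G(u'))\le\kappa|F(u',x')-c'| \tag{3.5}$$
*for all $(u',x',c')\in\mathbb R^d\times D\times C$ sufficiently near $(u,x,c)$.*

**Proof.** Put $E=D\times C$ and $e=(x,c)$. For $e'=(x',c')$, write $\Phi(u',e')=F(u',x')-c'$. Suppose the assertion is false. Then for each $\nu=1,2,\dots$, inequality (3.5) with $\kappa=\nu$ fails arbitrarily near $(u,e)$. Since $\Phi(u,e)=0$, we can choose $u^\nu\to u$ and $e^\nu=(x^\nu,c^\nu)\to e$ in $E$ with
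$$\nu|\Phi(u^\nu,e^\nu)|<\min\{\operatorname{dist}(x^\nu,G(u^\nu)),\,1/\nu\}. \tag{3.6}$$

Let $\hat e^\nu$ minimize the continuous, coercive function
$$e'\mapsto|\Phi(u^\nu,e')|+|e'-e^\nu|/\nu$$
over $E$. Comparison with $e'=e^\nu$ gives $|\hat e^\nu-e^\nu|\le\nu|\Phi(u^\nu,e^\nu)|$. By (3.6), $\hat e^\nu\to e$, and the first component of $\hat e^\nu$ is not in $G(u^\nu)$. Hence $\Phi(u^\nu,\hat e^\nu)\ne0$. Let $y^\nu$ be the unit vector in its direction. Along a subsequence, $y^\nu\to y$ with $|y|=1$.

For $e'\in E$ and $s\in(0,1]$, minimality and the triangle inequality give
$$|\Phi(u^\nu,\hat e^\nu+s(e'-\hat e^\nu))|-|\Phi(u^\nu,\hat e^\nu)|\ge-s|e'-\hat e^\nu|/\nu .$$
Dividing by $s$ and letting $s\downarrow0$, we get
$$y^\nu\cdot\nabla_e\Phi(u^\nu,\hat e^\nu)(e'-\hat e^\nu)\ge-|e'-\hat e^\nu|/\nu .$$
In the limit,
$$y\cdot[\nabla_xF(u,x)(x'-x)-(c'-c)]\ge0\quad\text{for all }x'\in D,\ c'\in C .$$
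The choice $x'=x$ shows that $y\in N_C(c)$. The choice $c'=c$ shows that $-\nabla_xF(u,x)^{\mathsf T}y\in N_D(x)$. This contradicts (3.4). □

## 4. Applications in Optimization.

The following is [1, Theorem 5.6]. Differentiability of $F$ is required only at the point under consideration.

**Theorem 4.1.** *Let $D\subset\mathbb R^n$ be a polyhedral convex set, let $F:\mathbb R^d\times\mathbb R^n\to\mathbb R^n$, and define*
$$G(u,z)=\{x\in D\mid z-F(u,x)\in N_D(x)\}.$$
*If $x\in G(u,z)$ and $F$ is differentiable at $(u,x)$, then $G$ is proto-differentiable at $(u,z)$ relative to $x$, and*
$$G'_{(u,z),x}(\omega,\zeta)=\{\xi\in K\mid\zeta-\nabla_uF(u,x)\omega-\nabla_xF(u,x)\xi\in N_K(\xi)\}, \tag{4.1}$$
*where $K=\{\xi\in T_D(x)\mid\xi\cdot[z-F(u,x)]=0\}$.*

**Proof.** Put $p=z-F(u,x)$, and let
$$\Gamma=\{(\omega,\zeta,\xi)\mid\zeta-L(\omega,\xi)\in N_K(\xi)\}$$
be the graph of the right side of (4.1). By definition, $(\omega,\zeta,\xi)\in\operatorname{gph}G_t$ means
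$$p+t[\zeta-\Delta_t(\omega,\xi)]\in N_D(x+t\xi).$$
Given any bounded set of triples $(\omega,\zeta,\xi)$, it follows from (2.1) that Proposition 3.1 applies to all of them once $t$ is small. Since $\operatorname{gph}N_K$ is invariant under positive scaling, we then have
$$(\omega,\zeta,\xi)\in\operatorname{gph}G_t\iff\zeta-\Delta_t(\omega,\xi)\in N_K(\xi). \tag{4.2}$$

By (2.1) and the closedness of $\operatorname{gph}N_K$, this yields $\limsup_{t\downarrow0}\operatorname{gph}G_t\subset\Gamma$. Conversely, for $(\omega,\zeta,\xi)\in\Gamma$, set
$$\zeta_t=\zeta+\Delta_t(\omega,\xi)-L(\omega,\xi).$$
Then $\zeta_t\to\zeta$, and (4.2) gives $(\omega,\zeta_t,\xi)\in\operatorname{gph}G_t$ for all small $t$. Thus $\Gamma\subset\liminf_{t\downarrow0}\operatorname{gph}G_t$. □

In this proof the parameter $z$ absorbs the error made in linearizing $F$. In the companion result [1, Theorem 5.4] there is no such parameter, and the error is corrected by (3.5) instead.

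**Theorem 4.2.** *Under the assumptions of Proposition 3.2, the multifunction (3.3) is pseudo-Lipschitzian, semi-differentiable and proto-differentiable at $u$ relative to $x$, with*
$$G'_{u,x}(\omega)=\{\xi\in T_D(x)\mid\nabla_uF(u,x)\omega+\nabla_xF(u,x)\xi\in T_C(F(u,x))\}. \tag{4.3}$$

**Proof.** The graph of $G$ is closed. Let $\lambda>0$ be a Lipschitz constant for $F$ near $(u,x)$. For $u',u''$ near $u$ and $x'\in G(u')$ near $x$, apply (3.5) to the triple $(u'',x',F(u',x'))$ to get
$$\operatorname{dist}(x',G(u''))\le\kappa\lambda|u'-u''| .$$
As $G(u'')$ is closed, this is the pseudo-Lipschitzian property.

Denote the right side of (4.3) by $\Lambda(\omega)$. If $\xi\in G_t(\omega)$, then
$$\xi\in(D-x)/t\subset T_D(x),\qquad\Delta_t(\omega,\xi)\in(C-c)/t\subset T_C(c).$$
Both tangent cones are closed, so (2.1) gives
$$\limsup_{t\downarrow0,\ \omega'\to\omega}G_t(\omega')\subset\Lambda(\omega). \tag{4.4}$$

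Now let $\xi\in\Lambda(\omega)$. By (2.3) there are points
$$x_t=x+t\xi+o(t)\in D,\qquad c_t=c+tL(\omega,\xi)+o(t)\in C .$$
By (2.1), $F(u+t\omega',x_t)-c_t=o(t)$ as $t\downarrow0$ and $\omega'\to\omega$. Then (3.5) gives $\operatorname{dist}(x_t,G(u+t\omega'))=o(t)$, and hence
$$\operatorname{dist}(\xi,G_t(\omega'))\to0\quad\text{as }t\downarrow0,\ \omega'\to\omega. \tag{4.5}$$

Together, (4.4) and (4.5) establish semi-differentiability with limit $\Lambda$. Furthermore, (4.4) says that $\limsup_{t\downarrow0}\operatorname{gph}G_t\subset\operatorname{gph}\Lambda$, while (4.5) with $\omega'=\omega$ gives $\operatorname{gph}\Lambda\subset\liminf_{t\downarrow0}\operatorname{gph}G_t$. So $G$ is proto-differentiable and $G'_{u,x}=\Lambda$. □

We close by locating the saving in the proof of Theorem 4.1. It lies in the implication from right to left in (3.1), where one must show that $p+\pi$ is a normal to $D$. In [1], [5] and [6] this step rests on two facts: $N_D(x)$ is itself polyhedral, and its tangent cone at $p$ is the polar of $K$. Behind these stand the Minkowski–Weyl theorem and the bipolar theorem. In Proposition 3.1, the vector $p+\pi$ is automatically normal to $P$ *somewhere*, because $P$ is compact. The argument already needed for the other implication places that point in $K$, and (3.2) follows. Neither duality theorem is used, nor is Farkas' lemma or any separation theorem.

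Two other routes to Theorem 4.1 are known. One starts from the directional derivative of the projection onto $D$, computed by Mignot [11] and Haraux [12], and transfers it to $\operatorname{gph}N_D$ by a change of variables. The other uses the relation between second-order epi-derivatives and proto-derivatives of subgradient multifunctions [13, Proposition 13.9 and Theorem 13.40]. Both methods reach beyond polyhedral sets, but each requires a convergence theorem of its own. Here (4.2) is an exact equivalence, and the only limit taken is the one in the definition of $\nabla F(u,x)$.

The statements proved above are known, and only the economy of the proofs is claimed. I have not been able to compare (3.2) with the text of Robinson's note [4], so no priority is asserted for that step as a proof of the sticky face lemma for compact polyhedra.
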